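# The cube-root law of Virtual Historical Simulation: minimax estimation of the VaR of large portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual Historical Simulation (VHS) estimates the Value-at-Risk (VaR) of a portfolio by applying its current weights to past returns. If the weights are chosen from those same returns, the estimation error must be controlled over all admissible portfolios at once. We find the order of this uniform error for $m$ assets, $n$ dates and bounded gross exposure, when $n^{\epsilon}\le m\le\exp(n^{1-\epsilon})$. The target is the population version of VHS, known as the hybrid VaR. We assume geometric mixing, a bounded eighth moment for the largest individual return, bounds on conditional densities, and a regular, uniformly identified volatility model that may be misspecified.

The error is at most of order $m^{1/4}/\sqrt n$ up to $m=n^{2/3}$, and of order $\{\log(em/n^{2/3})/n\}^{1/3}$ beyond. For GARCH(1,1) and for constant volatility, no estimator does better over this class. If the conditional distribution functions have smoothness $s>1$, the minimax exponent $1/3$ becomes $s/(2s+1)$, and a smoothed VHS attains it. Ordinary VHS does not: in a smooth iid one-factor market, minimizing the reported VaR produces an understatement of cube-root order when $m\ge n^{2/3}$.

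## 1 Introduction

Francq and Zakoïan (2020) proposed VHS for portfolios too large for multivariate volatility models. The method applies today's weights to past asset returns, fits a univariate volatility model to these virtual returns, and takes an empirical quantile of the residuals. Their main theorem gives $\sqrt n$-asymptotic normality for a fixed composition. As they point out, the resulting interval does not directly apply at the end of the sample. The number $m$ of assets does not appear in their theorem, and it is held fixed in the theory of the competing multivariate methods (Francq and Zakoïan, 2018).

In practice the composition is chosen after the sample has been seen, sometimes in order to keep the reported VaR low. The virtual returns are then in-sample returns. How large can the portfolio be before the reported figure becomes unreliable?

For the variance, the answer is well understood. Optimization leads to underestimation of risk (El Karoui, 2010), but a bound on gross exposure limits the error to order $\sqrt{\log m/n}$ for light-tailed returns (Fan, Zhang and Yu, 2012; see also Fan, Liao and Shi, 2015). We show that VaR behaves differently. Under the assumptions of Section 3, and for $n^\epsilon\le m\le\exp(n^{1-\epsilon})$, we obtain four results.

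1. The error of VHS at the end of the sample, uniformly over portfolios with bounded gross exposure, is at most of order
$$\frac{m^{1/4}}{\sqrt n}\quad\text{if } m\le n^{2/3},\qquad\Big\{\frac{\log(em/n^{2/3})}{n}\Big\}^{1/3}\quad\text{if } m>n^{2/3}.$$
The volatility model is re-estimated for each portfolio and need not be correct.
2. For GARCH(1,1) and for constant volatility, this is the minimax rate, including the logarithm.
3. VHS suffers this error in a smooth iid one-factor market. It does so at the minimum-VaR portfolio as soon as $m/n^{2/5}\to\infty$.
4. For the same two volatility models, we determine the minimax rate under every degree of smoothness. A smoothed VHS attains it, and can improve on VHS by a power of $n$.

The cube root has a simple heuristic explanation. To move an empirical quantile by $\delta$, it is enough to move the roughly $n\delta$ scenarios closest to it. Among $m$ assets, those that did best on these few days have an average idiosyncratic return of order $\sqrt{\log m/(n\delta)}$ on them. This equals $\delta$ when $\delta^3=\log m/n$.

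The closest earlier results concern empirical distribution functions of independent data. Bartl and Mendelson (2023a,b) bound their uniform deviation by $\sqrt{\gamma_1/n}$ up to logarithms, where $\gamma_1$ is Talagrand's functional. For long-only portfolios in a Gaussian one-factor market, this corresponds to our first regime and is uninformative once $m\ge n^2$. Koltchinskii and Panchenko (2002) obtain the rate $n^{-1/(2+a)}$ in Lévy distance for classes with entropy exponent $a<2$, and our exponent $1/3$ is formally the boundary case. The lower bounds in these papers concern the empirical distribution function. Ours apply to all estimators, and our upper bounds allow dependence and an estimated volatility.

The proofs borrow Maurey's sampling argument (Pisier, 1981), which Schapire, Freund, Bartlett and Lee (1998) applied to margin distributions. We combine it with antithetic differences, as used in multilevel Monte Carlo (Giles and Szpruch, 2014), and with an inequality of Delyon (2009). Smoothing a quantile equation is also a known device (Horowitz, 1998; Kaplan and Sun, 2017), although in fixed dimension it does not improve the rate.

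Section 2 defines the estimators and Section 3 states the upper and lower bounds. Section 4 treats the minimum-VaR portfolio, and Section 5 concludes. The proofs are in the appendices.

## 2 Estimating the VaR of a data-dependent portfolio

### 2.1 Admissible portfolios and the hybrid VaR

Let $y_t=(y_{1t},\dots,y_{mt})'$ be a strictly stationary sequence of returns, adapted to a filtration $(\mathcal F_t)$. Write $E_t$ and $P_t$ for the expectation and probability given $\mathcal F_t$. We observe $y_1,\dots,y_n$, with $m,n\ge3$.

Fix a risk level $\alpha\in(0,1/2)$ and a gross exposure $G\ge1$. The admissible compositions are
$$\mathcal X=\Big\{x\in\mathbb R^m:\ \sum_ix_i=1,\ \sum_i|x_i|\le G\Big\}.$$
The virtual returns of $x$ are $r_t(x)=x'y_t$. For a known function $\sigma$ and a parameter $\theta\in\Theta\subset\mathbb R^d$, put
$$\sigma_t(x,\theta)=\sigma(r_{t-1}(x),r_{t-2}(x),\dots;\theta),\qquad Q(x,\theta)=E\Big\{\frac{r_t^2(x)}{\sigma_t^2(x,\theta)}+\log\sigma_t^2(x,\theta)\Big\}.$$
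Let $\theta(x)$ minimize $Q(x,\cdot)$. Let $F_x$ be the distribution function of $u_t(x)=r_t(x)/\sigma_t(x,\theta(x))$, and $\xi(x)$ its $\alpha$-quantile. The hybrid VaR of Francq and Zakoïan (2020) for date $n+1$ is
$$V(x)=-\sigma_{n+1}(x,\theta(x))\,\xi(x).$$
It equals the VaR given $\mathcal F_n$ when $u_{n+1}(x)$ is independent of $\mathcal F_n$. In general the two differ.

### 2.2 The VHS approach and a smoothed version

Define $\tilde\sigma_t(x,\theta)$ as $\sigma_t(x,\theta)$ with all returns before date 1 replaced by zero. Let $\hat\theta(x)$ be the Gaussian quasi-maximum likelihood (QML) estimator, which minimizes
$$\tilde Q_n(x,\theta)=\frac1n\sum_{t=1}^n\Big\{\frac{r_t^2(x)}{\tilde\sigma_t^2(x,\theta)}+\log\tilde\sigma_t^2(x,\theta)\Big\}.$$
Put $\hat\sigma_t(x)=\tilde\sigma_t(x,\hat\theta(x))$, and let $\hat\xi(x)$ be the empirical $\alpha$-quantile of the residuals $r_t(x)/\hat\sigma_t(x)$. The VHS estimator is
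$$\hat V(x)=-\hat\sigma_{n+1}(x)\,\hat\xi(x).$$

For the smoothed version, fix $s\ge1$. Take a $C^2$ function $\chi_s$ that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$, with $\int z^j\chi_s'(z)\,dz=0$ for the integers $1\le j<s$. Given a bandwidth $h$ and a bound $K$ on $|\xi(x)|$, let $\hat\xi_h(x)$ minimize
$$\Big|\frac1n\sum_{t=1}^n\chi_s\Big(\frac{q\hat\sigma_t(x)-r_t(x)}h\Big)-\alpha\Big|$$
over $|q|\le K$. Set $\hat V_h(x)=-\hat\sigma_{n+1}(x)\hat\xi_h(x)$.

We measure accuracy by $\|\hat V-V\|_{\mathcal X}=\sup_{x\in\mathcal X}|\hat V(x)-V(x)|$. This is the worst error over all ways of choosing the current composition. It covers crystallized, rebalanced and optimized portfolios in $\mathcal X$, and needs no stationarity of the weights.

## 3 Uniform properties of the VHS approach

Fix $K\ge1$ and $\rho\in(0,1)$. Put $M_t=\max_i|y_{it}|$, and $\|\varepsilon\|^2=\sum_j\rho^j\varepsilon_j^2$ for a sequence $\varepsilon$. The mixing coefficients are
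$$\beta(j)=\sup_tE\sup_{A\in\sigma(y_u,\,u\ge t+j)}|P_t(A)-P(A)|.$$
We use regular conditional laws throughout, and outer expectations where needed. The symbol $\partial$ denotes differentiation in $\theta$.

**A1:** $EM_t^8\le K$, and $\beta(j)\le K\rho^j$ for $j\ge1$.

**A2:** $\Theta\subset[-K,K]^d$ is compact and convex, and $\sigma$ is $C^2$ in $\theta$. For all $\theta$, all $u\ge1$ and all $\|\varepsilon\|,\|\varepsilon'\|\le u$,
$$K^{-1}\le\sigma(\varepsilon)\le Ku,\qquad|\partial\sigma(\varepsilon)|\le Ku,\qquad|\partial^2\sigma(\varepsilon)|\le Ku^2,$$
$$|\sigma(\varepsilon)-\sigma(\varepsilon')|\le K\|\varepsilon-\varepsilon'\|,\qquad|\partial\sigma(\varepsilon)-\partial\sigma(\varepsilon')|\le Ku\|\varepsilon-\varepsilon'\|,$$
$$|\sigma(\varepsilon)+\sigma(\varepsilon')-2\sigma((\varepsilon+\varepsilon')/2)|\le K\|\varepsilon-\varepsilon'\|^2.$$

**A3:** There are predictable variables $\kappa_t$ with $E\kappa_t\le K$ such that, for every $x\in\mathcal X$ and every interval $I$ of length $|I|$,
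$$P_{t-1}\{r_t(x)\in I\}\le K|I|,\qquad E_{t-1}\big[M_t^8\mathbf 1\{r_t(x)\in I\}\big]\le\kappa_t|I|.$$

**A4:** For every $x\in\mathcal X$:

- (i) $Q(x,\theta)-Q(x,\theta(x))\ge|\theta-\theta(x)|^2/K$ on $\Theta$;
- (ii) $|\xi(x)|\le K$, and $|F_x(q)-\alpha|\ge|q-\xi(x)|/K$ whenever $|q-\xi(x)|\le1/K$.

**A5($s$):** Let $\ell$ be the largest integer strictly below $s$. For every $x\in\mathcal X$, the function $z\mapsto P_{t-1}\{r_t(x)\le z\}$ has an $\ell$-th derivative that is $(s-\ell)$-Hölder with constant $K$.

Let $\mathcal P_s$ be the class of return processes satisfying these assumptions for a given volatility model. Since A3 implies A5(1), the class $\mathcal P_1$ is defined by A1–A4 alone. Assumption A3 means that diversification cannot remove all risk. Assumption A4 is a uniform identification condition.

**Lemma 3.1.** *Assumption A2 holds, for some $K$, for the constant model $\sigma\equiv1$ with $\Theta$ a single point. It also holds for the GARCH(1,1) model*
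$$\sigma^2(\varepsilon;\theta)=\frac{\theta_1}{1-\theta_3}+\theta_2\sum_{j\ge1}\theta_3^{j-1}\varepsilon_j^2,\tag{3.1}$$
*where $\Theta$ is a compact convex subset of $(0,\infty)^2\times(0,\rho)$.*

**Example 3.1.** Let $y_{it}=f_t+e_{it}$, where $(f_t)$ is a Gaussian GARCH(1,1) process with a finite eighth moment. Let the vectors $e_t$ be iid and independent of $(f_t)$, with uniformly bounded coordinates and any cross-sectional dependence. Given $\mathcal F_{t-1}$ and $e_t$, each $r_t(x)$ is Gaussian with variance bounded below. Then A1, A3, A4(ii) and A5($s$) hold with constants free of $m$. Condition A4(i) is empty if the volatility parameter is fixed in advance. It holds for an estimated GARCH(1,1) if the factor's parameter is interior to $\Theta$ and the noise is small; see Step 2 of Section B.3.

To state the rates, assume $\log(em)\le n$ and define
$$m_s=n^{2/(2s+1)},\qquad L=\log\big(e\max\{1,m/m_s\}\big),$$
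$$\delta_s=\begin{cases}m^{1/4}/\sqrt n,&m\le m_s,\\(L/n)^{s/(2s+1)},&m>m_s,\end{cases}\qquad\quad\Delta=(\log n)^{3/2}\sqrt{\frac{\log(mn)}n}.$$

**Theorem 3.1.** *Under A1–A4, for every $\lambda\ge1$,*
$$P\big\{\|\hat V-V\|_{\mathcal X}>\lambda(\delta_1+\Delta)\big\}\le C(\lambda^{-1/2}+\delta_1+\Delta).$$
*If A5($s$) also holds and $h=\delta_s^{1/s}$, then*
$$P\big\{\|\hat V_h-V\|_{\mathcal X}>\lambda(\delta_s+\Delta)\big\}\le C(\lambda^{-1/2}+\delta_s+\Delta).$$
*The constant $C$ depends only on $K,\rho,G,d,s$ and $\chi_s$.*

The converse applies to every estimator, including multivariate methods.

**Theorem 3.2.** *Fix $s\ge1$, $G$ and $\alpha$. Consider either the constant model, or model (3.1) with a set $\Theta$ whose interior contains the parameter of a Gaussian GARCH(1,1) process with a finite eighth moment. If $\rho<1$ and $K$ are large enough, there are $c,C>0$ such that, for $m\ge C$ and $n\ge C\log m$,*
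$$\inf_{\check V}\ \sup_{P\in\mathcal P_s}P\big\{\|\check V-V\|_{\mathcal X}\ge c\,\delta_s\big\}\ge\frac12.$$
*The infimum is over all estimators based on $y_1,\dots,y_n$. For the constant model, the bound already holds over iid returns, for which $V$ is the true conditional VaR.*

If $n^\epsilon\le m\le\exp(n^{1-\epsilon})$ for a fixed $\epsilon>0$, then $\delta_s/\Delta$ grows at least as a power of $n$. The two theorems therefore match.

**Corollary 3.1.** *In this range, and in the setting of Theorem 3.2, the minimax rate over $\mathcal P_s$ is $\delta_s$. It is attained by VHS when $s=1$, and by smoothed VHS for every $s\ge1$.*

**Remark 3.1.** Suppose that $m$ is proportional to $n$. VHS then has rate $(\log n/n)^{1/3}$. If the conditional densities are Lipschitz, smoothing with a symmetric distribution function and $h\asymp(\log n/n)^{1/5}$ gives $(\log n/n)^{2/5}$.

**Remark 3.2.** The slow rate comes from the quantile. Under A1–A4, the QML step has uniform error $O_P(\Delta)$. So does the VHS estimator of the hybrid Expected Shortfall, provided $\delta_1+\Delta\to0$. Both facts are shown in Section B.2.

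**Remark 3.3.** Assumption A1 bounds the cross-sectional maximum. With Gaussian noise in Example 3.1, A1 and A3 require $K$ of order $(\log m)^4$. Every constant in the proof of Theorem 3.1 grows at most polynomially in $K$. The upper bounds then lose a power of $\log m$, and we do not claim that this loss is necessary.

## 4 Illustration: the minimum-VaR portfolio

The lower bound uses least favorable markets and portfolios. For VHS itself, an ordinary market and an ordinary portfolio rule are enough. Consider
$$y_{it}=\eta_t+\zeta_{it},\tag{4.1}$$
where the $\eta_t$ are standard Gaussian, the $\zeta_{it}$ are symmetric signs, and all these variables are independent. Take $\sigma\equiv1$, which is correct up to scale. Then $V$ is the true VaR, and the market belongs to every $\mathcal P_s$ for suitable $K$.

**Theorem 4.1.** *In market (4.1), let $m,n\to\infty$ with $\log m=o(n)$. There is $c=c(\alpha)>0$ such that, with probability tending to one, some long-only portfolio $\hat x$ satisfies*
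$$\hat V(\hat x)\le V(\hat x)-c\,\delta_1.$$
*If also $m/n^{2/5}\to\infty$, then with probability tending to one this inequality holds for every minimizer $\hat x$ of $\hat V$ over $\mathcal X$.*

Here $\sqrt n\,\delta_1\to\infty$. Under the conditions of the second statement, any interval of length $O_P(n^{-1/2})$ around the VHS estimate therefore covers the VaR of the minimum-VaR portfolio with probability tending to zero. Theorem 3.1 still applies to the smoothed estimator at that same portfolio.

## 5 Conclusion

Under our assumptions, VHS remains consistent for arbitrarily chosen portfolios of bounded gross exposure, even with nearly exponentially many assets. Its worst-case estimation risk is of larger order than the fixed-composition theory suggests. This cannot be avoided if one only assumes bounded densities. With smoother densities, smoothing the quantile step removes the avoidable part.

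We have not derived a limiting distribution or a bandwidth that adapts to unknown smoothness. The gap between the hybrid VaR and the true conditional VaR is a modeling error, and our bounds do not address it.

# Appendices

Throughout, $c$ and $C$ are positive constants that do not depend on $m$ or $n$.

## A Maximal inequalities

**Lemma A.1.** *Let $g_t(u)$, for $u$ in a finite set $U$, be adapted and square integrable. For every integer $b\ge1$ and every $\lambda>0$, there is $Y\ge0$ with $EY\le b\log(1+2|U|)$ such that, for all $u$,*
$$\Big|\sum_{t=1}^n(g_t-E_{t-b}g_t)\Big|\le\lambda\sum_{t=1}^n(g_t^2+E_{t-b}g_t^2)+\frac Y\lambda.$$

*Proof.* We use the inequality $e^{z-z^2/6}\le1+z+z^2/3$ (Delyon, 2009). It holds because the difference of the logarithms vanishes at 0 and has derivative $z^3/(9+9z+3z^2)$.

Let $b=1$ and $d_t=g_t-E_{t-1}g_t$. We have $d_t^2/6+E_{t-1}d_t^2/3\le g_t^2+E_{t-1}g_t^2$. Hence each variable
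$$\exp\Big\{\pm\lambda\sum_td_t-\lambda^2\sum_t(g_t^2+E_{t-1}g_t^2)\Big\}$$
has mean at most one. Let $Y$ be the logarithm of one plus the sum of these $2|U|$ variables, and apply Jensen's inequality. For general $b$, apply this to each residue class modulo $b$. ∎

**Sampling a portfolio.** Every $x\in\mathcal X$ is the mean of a random vector of the form $\frac{G+1}2\mathbf e_I-\frac{G-1}2\mathbf e_J\in\mathcal X$, where the $\mathbf e_i$ are the basis vectors. Let $X_k$ and $X_k'$ be independent averages of $k$ iid copies, drawn independently of the data, and put $X_{2k}=(X_k+X_k')/2$. Write $E_*$ for the expectation over this sampling. Its law depends on $x$.

Whatever $x$ is, $X_k$ lies in a fixed set of at most $\binom{m+k}k^2$ points. The logarithm of this number is at most $4H(k)$, where
$$H(k)=k\log(em/k)\ \text{ for }k\le m,\qquad H(k)=m\log(ek/m)\ \text{ for }k>m.$$
Put
$$N_t=1+\sum_{j\ge0}\rho^jM_{t-j}^2,\qquad\|x\|_t^2=\sum_{j\ge0}\rho^jr_{t-j}^2(x).$$
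By A1, $EN_t^4\le C$. The Hilbert seminorm $\|\cdot\|_t$ is at most $G\sqrt{N_t}$ on $\mathcal X$. Symmetrization and the Kahane–Khintchine inequality give
$$E_*\|X_k-x\|_t^8\le C(N_t/k)^4.\tag{A.1}$$

In the next two lemmas, $\gamma$ ranges over a finite set $\Gamma$ with $\log|\Gamma|\le C\log n$, and we omit it from the notation. Sums over $k$ run through the powers of two.

**Lemma A.2.** *Let $f_t(x,\gamma)$ be adapted. Suppose that $|f_t|\le B_t$ and $E_*|f_t(X_k)-f_t(x)|^2\le B_t^2/k$ for all $x,\gamma,k$, where $EB_t^2\le C$. If $b\le C\log n$, then*
$$E\sup_{x,\gamma}\Big|\frac1n\sum_t(f_t-E_{t-b}f_t)\Big|\le C\Delta.$$

*Proof.* Up to a remainder of at most $B_t/\sqrt n$,
$$f_t(x)=E_*f_t(X_1)+\sum_{k<n}E_*\{f_t(X_{2k})-f_t(X_k)\}.$$
At level $k$, apply Lemma A.1 with index $(X_k,X_k',\gamma)$. The index set has log-cardinality at most $Ck\log(mn)$. The inequality holds for all indices at once, so we may average it under $E_*$ for each $x$. The averaged squares are at most $4B_t^2/k$.

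The expected supremum of level $k$ is thus at most $C\{\lambda/k+bk\log(mn)/(n\lambda)\}$. The best $\lambda$ gives $C\sqrt{b\log(mn)/n}$. The initial term is treated in the same way, and there are $O(\log n)$ levels. ∎

Call a $C^2$ function a *step* if its derivative vanishes outside $[-2,2]$. A step is a constant plus a finite signed mixture of indicators of half-lines. For $0<h\le1$, put
$$\Lambda(h)=\begin{cases}h^{-1}\log(emh^2),&h\ge m^{-1/2},\\\sqrt m,&h<m^{-1/2},\end{cases}\qquad R(h)=\sqrt{\frac{\Lambda(h)+\log n}n}.$$
The function $R$ is continuous and, for $h\le h'$,
$$R(h')\le2R(h),\qquad R(h)\le\sqrt{h'/h}\,R(h').\tag{A.2}$$
Write $\nu(g)=n^{-1}\sum_t(g_t-E_{t-1}g_t)$. The next lemma is the main step of the upper bound.

**Lemma A.3.** *Let $W_t\in\{0,1\}$ and $Z_t(x,\gamma)$ be adapted, with $Z_t$ continuous in $x$. Suppose that, on $\{W_t=1\}$ and for all $x,\gamma,k$,*
$$|Z_t|\le1,\qquad E_*|Z_t(X_k)-Z_t(x)|^8\le k^{-4},\qquad E_*|Z_t(X_k)+Z_t(X_k')-2Z_t(X_{2k})|^4\le k^{-4}.$$
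*Suppose also that $E_{t-1}[W_t\mathbf 1\{Z_t(x,\gamma)\in I\}]\le p_t|I|$ for all $x,\gamma,I$, where $Ep_t\le p$ and $0<p\le C$. Then, for every step $\chi$ and every $0<h\le1$,*
$$E\sup_{x,\gamma}|\nu(W\chi(Z/h))|\le C\sqrt p\,R(h).$$

*Proof.* Let $D_n=\sup_{x,\gamma,v\in\mathbb R}|\nu(W\mathbf 1\{Z\le v\})|$ and $D=ED_n\le1$.

*Step 1: chaining.* We show that, for any set $\mathcal V$ of at most $Cn$ real numbers,
$$E\sup_{x,\gamma,\,v\in\mathcal V}\Big|\nu\Big(W\chi\Big(\frac{Z-v}h\Big)\Big)\Big|\le CR(h)\Big(\sqrt p+\frac D{\sqrt p\,h}\Big).\tag{A.3}$$
Put $F(x)=W\chi((Z(x)-v)/h)$. By bounded convergence,
$$F(x)=E_*F(X_1)+\sum_kE_*g_k,\qquad g_k=F(X_{2k})-\tfrac12\{F(X_k)+F(X_k')\}.$$
Let $w_k=\max\{h,k^{-1/2}\}$ and $a_k=\min\{1,(kh^2)^{-1}\}$. The variable $g_k$ is bounded, and Taylor's formula gives
$$|g_k|\le\frac Ch|Z(X_k)+Z(X_k')-2Z(X_{2k})|+\frac C{h^2}|Z(X_k)-Z(X_k')|^2.$$
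Hence $E_*g_k^4\le Ca_k^4W$.

Let $z=|Z(x)-v|$. If $z\ge4w_k$, then $g_k=0$ unless one of the three sampled values of $Z$ differs from $Z(x)$ by at least $z/2$. On $\{W=1\}$, this has sampling probability at most $C(w_k/z)^8$. The Cauchy–Schwarz inequality now yields, for all $z$,
$$E_*g_k^2\le Ca_k^2\,W\min\{1,w_k^2/z^2\}.$$
We have
$$\min\{1,w^2/z^2\}=\int_0^1\mathbf 1\{z\le w/\sqrt u\}\,du,\tag{A.4}$$
and $|\nu(W\mathbf 1\{Z\in I\})|\le2D_n$ for every interval $I$. Therefore, for all $x,\gamma,v$,
$$\frac1n\sum_tE_*(g_{k,t}^2+E_{t-1}g_{k,t}^2)\le Ca_k^2\Big(\frac{w_k}n\sum_tp_t+D_n\Big).$$

Apply Lemma A.1 with $b=1$ and index $(X_k,X_k',\gamma,v)$, and average under $E_*$. Put $H_k=H(k)+\log n$ and take $\lambda=a_k^{-1}\sqrt{H_k/(npw_k)}$. This gives
$$E\sup|\nu(E_*g_k)|\le Ca_k\sqrt{\frac{w_kH_k}n}\Big(\sqrt p+\frac D{\sqrt p\,h}\Big).$$

It remains to sum over $k$. Clearly $\sum_ka_k\sqrt{w_k}\le C$. We also have $\sum_ka_k\sqrt{w_kH(k)}\le C\sqrt{\Lambda(h)}$, for the following reasons.

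- Suppose $h\ge m^{-1/2}$. For $k\le h^{-2}$, the terms are $k^{1/4}\sqrt{\log(em/k)}$, and their sum is at most $C\sqrt{\Lambda(h)}$. For $k>h^{-2}$, we have $H(k)\le k\log(emh^2)$, so the terms are at most $\sqrt{\Lambda(h)/(kh^2)}$.
- Suppose $h<m^{-1/2}$. Then use $a_k^2w_k\le k^{-1/2}$ and $\sum_kk^{-1/4}\sqrt{H(k)}\le Cm^{1/4}$.

Finally, $EW_t\le2p$. Lemma A.1 bounds the contribution of $E_*F(X_1)$ by $C\sqrt{p\log(mn)/n}$, which is at most $C\sqrt p\,R(h)$. This proves (A.3).

*Step 2: bounding $D$.* Let $h\ge1/n$. It suffices to consider thresholds $v\in[-2,1]$. Each $\mathbf 1\{Z\le v\}$ lies between two translates of a fixed step at scale $h$, with shifts in $h\mathbb Z$, that agree outside an interval of length $6h$. Thus (A.3) gives
$$D\le6ph+C_1R(h)\Big(\sqrt p+\frac D{\sqrt p\,h}\Big).$$
Let $h_*$ be the smallest $h\in[1/n,1]$ with $2C_1R(h)\le\sqrt p\,h$. At $h_*$, the term in $D$ can be absorbed on the left, so $D\le Cph_*$. If there is no such $h$, put $h_*=1$; then $D\le4p$ because $EW_t\le2p$.

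In every case, either $h_*=1/n$ or $\sqrt p\,h_*\le2C_1R(h_*)$. Since $p\le C$, we obtain
$$D\le Cph_*\le C\sqrt p\,R(h_*).$$

*Step 3: conclusion.* If $h\ge h_*$, insert $D\le Cph$ into (A.3). If $h<h_*$, write $\chi$ as a mixture of indicators. The required expectation is then at most $CD$, and (A.2) completes the proof. ∎

## B Proofs

### B.1 Proof of Lemma 3.1

The constant case is immediate. In (3.1), $\sigma=|v|$, where $v\in\ell^2$ has coordinates $\sqrt{\theta_1/(1-\theta_3)}$ and $\sqrt{\theta_2}\,\theta_3^{(j-1)/2}\varepsilon_j$ for $j\ge1$.

Since $j^4\theta_3^j\le C\rho^j$, the vector $v$ and its first two $\theta$-derivatives are affine in $\varepsilon$ and uniformly Lipschitz for $\|\cdot\|$. Also $|v|\ge c$, so $v/|v|$ is Lipschitz in $v$. The bounds in A2 follow from $\partial\sigma=\langle v/|v|,\partial v\rangle$ and
$$0\le|v|+|v'|-|v+v'|\le\frac{|v-v'|^2}{|v|+|v'|}.\qquad∎$$

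### B.2 Proof of Theorem 3.1

Let $\gamma=(\theta,q)$ range over $\Theta\times[-2K,2K]$, and let $\Gamma$ be a $1/n$-net of this set. Let $j_n$ be the smallest integer with $\rho^{j_n/2}\le1/n$, and put $b=2j_n$. A tilde indicates that the returns before date 1 are replaced by zero.

Replacing the returns dated $t-j$ or earlier by zero moves the path $(r_t(x),r_{t-1}(x),\dots)$ by at most $G\rho^{j/2}\sqrt{N_{t-j}}$ in the norm $\|\cdot\|$. We call this operation truncation at lag $j$.

**Lemma B.1.** *Suppose that, for $u\ge1$ and $\|\varepsilon\|,\|\varepsilon'\|\le u$,*
$$|g(\varepsilon,\gamma)|\le Cu^3,\qquad|g(\varepsilon,\gamma)-g(\varepsilon',\gamma')|\le Cu^3\|\varepsilon-\varepsilon'\|+Cu^4|\gamma-\gamma'|.\tag{B.1}$$
*Let $g_t=g((r_t(x),r_{t-1}(x),\dots),\gamma)$. Under A1,*
$$E\sup_{x,\gamma}\Big|\frac1n\sum_t\tilde g_t-Eg_t\Big|\le C\Delta.$$

*Proof.* Truncation at lag $j$ changes $g_t$, uniformly in $(x,\gamma)$, by a variable of mean at most $C\rho^{j/2}$. Removing the tilde and restricting $\gamma$ to $\Gamma$ therefore cost $C/n$. By (A.1), Lemma A.2 applies with $B_t=CN_t^2$.

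It remains to bound $E\sup|E_{t-b}g_t-Eg_t|$. Truncate at lag $j_n$ and clip the result to $[-n,n]$. This costs $C/n$, because $EN_t^3\le C$. For the resulting function, the expectation is at most $2n\beta(j_n)\le C/n$. ∎

By A2, each component of the score $2(1-\varepsilon_0^2/\sigma^2)\,\partial\sigma/\sigma$ satisfies (B.1). By A4(i), the definition of $\hat\theta(x)$ and the convexity of $\Theta$,
$$K^{-1}|\hat\theta(x)-\theta(x)|^2\le|\hat\theta(x)-\theta(x)|\,\sup_\theta|\partial\tilde Q_n(x,\theta)-\partial Q(x,\theta)|.$$
Consequently,
$$E\sup_x|\hat\theta(x)-\theta(x)|\le C\Delta.\tag{B.2}$$

**Lemma B.2.** *Let $Z_t(x,\gamma)=q\sigma_t(x,\theta)-r_t(x)$. Under A1–A3, for every step $\chi$ and every $n^{-1/2}\le h\le1$,*
$$E\sup_{x,\gamma}\Big|\frac1n\sum_t\chi(\tilde Z_t/h)-E\chi(Z_t/h)\Big|\le C\{R(h)+\Delta\}.$$

*Proof.* By A2, both $|Z_t|$ and its Lipschitz constant in $\gamma$ are at most $C\sqrt{N_t}$. Moreover,
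$$|Z_t(x)-Z_t(x')|\le C\|x-x'\|_t,\qquad\Big|Z_t(x)+Z_t(x')-2Z_t\Big(\frac{x+x'}2\Big)\Big|\le C\|x-x'\|_t^2.\tag{B.3}$$
Removing the tilde and restricting to $\Gamma$ cost $C/(nh)\le C/\sqrt n$.

The volatility $\sigma_t$ is predictable, and $N_t\le M_t^2+N_{t-1}$. Thus A3 gives
$$E_{t-1}[N_t^4\mathbf 1\{Z_t\in I\}]\le\kappa_t'|I|,\qquad\kappa_t'=C(\kappa_t+N_{t-1}^4),\qquad E\kappa_t'\le C.\tag{B.4}$$
With $\chi_t=\chi(Z_t/h)$, decompose
$$\chi_t-E\chi_t=(\chi_t-E_{t-1}\chi_t)+(E_{t-1}\chi_t-E_{t-b}\chi_t)+(E_{t-b}\chi_t-E\chi_t).$$

*First term.* For $l\ge0$, let $W_t=\mathbf 1\{2^l\le N_t<2^{l+1}\}$. By (A.1), (B.3) and (B.4), Lemma A.3 applies to $Z_t/(C_02^l)$ for a large constant $C_0$. The bandwidth becomes $h/(C_02^l)$, and we may take $p=C2^{-3l}$. By (A.2), the resulting bound is $C2^{-l}R(h)$. Summing over $l$ gives $CR(h)$.

*Second term.* For any threshold $v$, (A.1), (B.3) and Markov's inequality for the fourth moment give
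$$\big(E_*|\mathbf 1\{Z_t(X_k)\le v\}-\mathbf 1\{Z_t(x)\le v\}|^2\big)^{1/2}\le CN_t\min\Big\{1,\frac1{k(Z_t(x)-v)^2}\Big\}.$$
Hölder's inequality, A3 and (B.4) give $E_{t-1}[N_t\mathbf 1\{Z_t\in I\}]\le C(\kappa_t')^{1/4}|I|$. By (A.4), the conditional mean of the right side of the display is at most $C(\kappa_t')^{1/4}/\sqrt k$.

Write $\chi$ as a mixture of indicators and use Minkowski's inequality. It follows that Lemma A.2 applies to $f_t=E_{t-1}\chi_t$, with $B_t=C\{1+(\kappa_t')^{1/4}\}$. This term contributes $C\Delta$.

*Third term.* Truncation at lag $j_n$ bounds its expected supremum by $C\rho^{j_n/2}/h+C\beta(j_n)\le C/\sqrt n$. ∎

We now prove the theorem. Put $k_s=\min\{m,(n/L)^{2/(2s+1)}\}$. The definitions give
$$\delta_s^2=\frac{L\sqrt{k_s}}n,\qquad n^{-1/2}\le\delta_s\le k_s^{-s/2}\le1,\qquad L\le\log\frac{em}{k_s}\le2L.\tag{B.5}$$
Take $h=\delta_s^{1/s}$. If $m\le m_s$, then $\Lambda(h)\le2\sqrt m$. Otherwise $h=k_s^{-1/2}$ and $\Lambda(h)\le2L\sqrt{k_s}$. In both cases, $R(h)\le C(\delta_s+\Delta)$.

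Let $F(x,\theta,q)=P\{r_t(x)\le q\sigma_t(x,\theta)\}$. By A2 and A3, it is Lipschitz in $\theta$, uniformly in $x$ and $|q|\le2K$. Conditioning on $\mathcal F_{t-1}$ gives
$$E\chi_s(Z_t/h)=E\int P_{t-1}\{r_t(x)\le q\sigma_t(x,\theta)-hz\}\,\chi_s'(z)\,dz=F(x,\theta,q)+O(h^s),$$
where we used A5($s$) and the vanishing moments of $\chi_s'$.

For VHS, take $s=1$ and bracket $\mathbf 1\{\tilde Z_t\ge0\}$ by two steps at scale $h$. By A3, their population means are within $Ch$ of $F(x,\theta,q)$.

Let $\hat F_x(q)$ denote the empirical distribution function of the residuals, or the smoothed average of Section 2.2, as appropriate. Lemma B.2 and (B.2) yield
$$E\,\mathcal E\le C(\delta_s+\Delta),\qquad\text{where }\mathcal E=\sup_{x,\,|q|\le2K}|\hat F_x(q)-F_x(q)|.$$
Suppose that $\mathcal E<1/(2K^2)$. For VHS, monotonicity and A4(ii) give $|\hat\xi(x)-\xi(x)|\le K\mathcal E$. For the smoothed estimator, the minimizing property gives $|F_x(\hat\xi_h(x))-\alpha|\le2\mathcal E$, and hence $|\hat\xi_h(x)-\xi(x)|\le2K\mathcal E$.

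Let $U$ be the supremum over $x$ of the quantile error plus the parameter error. We have shown that $E\min\{1,U\}\le C(\delta_s+\Delta)$. By A2, the uniform VaR error is at most
$$C\sqrt{N_{n+1}}\,U+C\rho^{n/2}\sqrt{N_0}.$$
Finally, $P(N_{n+1}>\lambda)\le C/\lambda$. Markov's inequality, applied to $\min\{1,U\}$ and to $\sqrt{N_0}$, gives the stated bound. ∎

*Proof of Remark 3.2.* The claim about the QML step is (B.2). The Expected Shortfall of $u_t(x)$ equals $\min_q\{-q+\alpha^{-1}E(q-u_t(x))_+\}$, and the minimum is attained at the $\alpha$-quantile (Rockafellar and Uryasev, 2002). The same holds for the empirical law of the residuals. With probability tending to one, all these quantiles lie in $[-2K,2K]$. The function $(q-\varepsilon_0/\sigma)_+$ satisfies (B.1), so Lemma B.1 and (B.2) give a uniform error $O_P(\Delta)$. Multiplication by the volatility is handled as above. ∎

### B.3 Proof of Theorem 3.2

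Let $\phi$ be the standard Gaussian density and $z_\alpha$ its $\alpha$-quantile. The next lemma shows that tilting the idiosyncratic returns in a narrow band is enough to move the quantile.

**Lemma B.3.** *Let $k/2\le k'\le k$, and let $\bar\zeta^v$ be the average of $k'$ iid signs with mean $v$. Let $\eta$ be an independent standard Gaussian variable. Suppose that $0<\mu\le k^{-1/2}$, $10k^{-1/2}\le w\le1$, $0<a\le1$ and $|q-z_\alpha|\le w/2$. With $J=[z_\alpha-w,z_\alpha+w]$,*
$$P(\eta\in J,\ \eta+a\bar\zeta^0\le q)-P(\eta\in J,\ \eta+a\bar\zeta^\mu\le q)\ge c_\alpha\,a\mu,$$
*where $c_\alpha\in(0,1)$ depends only on $\alpha$.*

*Proof.* The function $g(u)=P(\eta\in J,\ \eta>q-au)$ is nondecreasing, with slope at least $a\phi(|z_\alpha|+1)$ on $[-w/2,w/2]$. Let $Y$ be the sum of $k'-1$ of the signs, divided by $k'$. Then
$$\frac d{dv}Eg(\bar\zeta^v)=\frac{k'}2E\{g(Y+1/k')-g(Y-1/k')\}.$$
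For $0\le v\le\mu$, we have $EY^2\le3/k$. So $|Y|\le3/\sqrt k$ with probability at least $2/3$, and on this event $|Y|+1/k'\le w/2$. The derivative is therefore at least $\frac23a\phi(|z_\alpha|+1)$. Integrate over $v\in[0,\mu]$. ∎

*Step 1: the markets.* Let $f_t=\sigma_t^f\eta_t$ be the Gaussian GARCH(1,1) process in the statement, with parameter $\theta^f$. For the constant model, take $\sigma_t^f=1$; all the terms below that involve the parameter or the lags then vanish. Put
$$k=\lfloor k_s/4\rfloor,\qquad w=A/\sqrt k,\qquad\mu=c_0\delta_s.$$
Let $\psi$ be a smooth function with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$.

For a set $S$ of $k$ assets, or for $S=\emptyset$, define $P_S$ by
$$y_{it}=f_t+\tau\zeta_{it},\qquad E(\zeta_{it}\mid\eta_t)=\mu\,\mathbf 1\{i\in S\}\,\psi\Big(\frac{\eta_t-z_\alpha}w\Big).$$
The pairs $(\eta_t,\zeta_t)$ are iid and generate the filtration. Given $\eta_t$, the signs $\zeta_{it}$ are independent.

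We choose $\tau$ small, then $A\ge10$ large, then $c_0$ small. Finally we take $k$ and $n$ large, which the conditions $m\ge C$ and $n\ge C\log m$ allow. In particular $w\le1$. By (B.5), $\mu\le c_0k^{-s/2}$. Note also that
$$N_t\le N_t^f:=C\Big(1+\sum_{j\ge0}\rho^jf_{t-j}^2\Big),\qquad E(N_t^f)^4\le C.$$

*Step 2: $P_S$ belongs to $\mathcal P_s$.* The chain $(\sigma_t^f)$ is geometrically $\beta$-mixing (Carrasco and Chen, 2002). The returns from date $j$ onward are functions of $\sigma_j^f$ and of independent innovations. This gives A1, uniformly in $m$ and $S$.

Put $\Pi(\eta,\zeta)=\prod_{i\in S}\{1+\mu\psi((\eta-z_\alpha)/w)\zeta_i\}$. The conditional density of $r_t(x)$ is
$$p_S(z)=\frac1{\sigma_t^f}E_\zeta\big[\phi(\eta)\Pi(\eta,\zeta)\big],\qquad\eta=\frac{z-\tau x'\zeta}{\sigma_t^f},$$
where $E_\zeta$ averages over symmetric signs.

Let $T=k^{-1/2}\sum_{i\in S}\zeta_i$, so that $E_\zeta e^{2|T|}\le C$. For complex $|v|\le2/\sqrt k$,
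$$\Big|\prod_{i\in S}(1+v\zeta_i)\Big|\le e^{2|T|+2}.$$
This gives A3, with $\kappa_t=C(\sigma_t^f)^7$. By Cauchy's estimate, the $j$-th derivative of this product on $|v|\le1/\sqrt k$ is at most $j!\,k^{j/2}e^{2|T|+2}$. The chain rule, together with $\mu\sqrt k\le1$ and $1/w\le\sqrt k$, then gives
$$\sup_z|(p_S-p_\emptyset)^{(j)}(z)|\le C\mu k^{(j+1)/2}\le Cc_0k^{(j+1-s)/2},\qquad0\le j\le\ell.\tag{B.6}$$
The density $p_\emptyset$ has bounded derivatives. For $s>1$, interpolation between $j=\ell-1$ and $j=\ell$ proves A5($s$).

Markov's inequality bounds $|\xi(x)|$. On a predictable event of probability at least $1/2$, both $\sigma_t^f$ and $\sigma_t(x,\theta)$ are bounded. On this event, (B.6) with $j=0$ and $c_0$ small bounds the conditional density of $u_t(x)$ from below on $[\xi(x)-1,\xi(x)+1]$. This gives A4(ii).

The population QML criterion of $(f_t)$ has the unique minimizer $\theta^f$, with a positive definite Hessian (Francq and Zakoïan, 2004). In model (3.1), the integrand of the criterion and its first two $\theta$-derivatives are Lipschitz in the path, with constant at most $C(N_t^f)^4$. Since $|r_t(x)-f_t|\le\tau G$, the function $Q(x,\cdot)$ is within $C\tau$ of that criterion in $C^2(\Theta)$. For small $\tau$, it is uniformly strongly convex on a fixed ball around $\theta^f$, and it exceeds its minimum by a fixed amount outside the ball. This gives A4(i).

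*Step 3: separation.* Let $|S\setminus S'|\ge k/2$, and let $x$ put equal weights on $S\setminus S'$. Write $r^1$ and $r^0$ for its returns under $P_S$ and $P_{S'}$. Let $\theta^i$, $\sigma_t^i$ and $\xi^i$ be the corresponding parameter, volatility and quantile.

Couple the two markets through the same $\eta_t$ and the same uniform variables generating the signs. Then $r_t^1\ge r_t^0$, and the conditional mean of $r_t^1-r_t^0$ given $(\eta_u)$ is $\tau\mu\psi((\eta_t-z_\alpha)/w)$.

For any two of the processes $f,r^0,r^1$, put
$$\varrho(r,r')=\sum_{j\ge0}\rho^{j/2}E\big[(N_t^f)^{3/2}|r_{t-j}-r'_{t-j}|\big].$$
By (B.1), the gradients of their criteria differ by at most $C\varrho(r,r')$. The argument for (B.2) gives the same bound for the difference of their parameters. Assumption A2 then gives it for the mean absolute difference of their volatilities.

Independence yields $\varrho(r^0,f)\le C/\sqrt k$, and Cauchy–Schwarz yields $\varrho(r^1,r^0)\le C\mu\sqrt w$. Hence
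$$E|\sigma_t^0-\sigma_t^f|\le\frac C{\sqrt k},\qquad|\theta^1-\theta^0|+E|\sigma_t^1-\sigma_t^0|\le C\mu\sqrt w.\tag{B.7}$$
By integrating over $\eta_t$ first, we see that the distribution function of $r_t^0/\sigma_t^0$ is within $C/\sqrt k$ of the standard Gaussian one on bounded sets. Thus $|\xi^0-z_\alpha|\le C/\sqrt k$.

The predictable variable $q_t=\xi^0\sigma_t^0/\sigma_t^f$ therefore satisfies $E|q_t-z_\alpha|\le C/\sqrt k$, with $C$ free of $A$. For $A$ large, the event $\{|q_t-z_\alpha|\le w/2,\ \sigma_t^f\le C\}$ has probability at least $1/2$. On this event, apply Lemma B.3 given the past, with $a=\tau/\sigma_t^f$. Everywhere else, including on $\{\eta_t\notin J\}$, use $r_t^1\ge r_t^0$. We obtain
$$P(r_t^1\le\xi^0\sigma_t^0)\le P(r_t^0\le\xi^0\sigma_t^0)-c\mu=\alpha-c\mu.$$
The conditional density of $r_t^1$ given the coupled past is bounded. By (B.7), replacing $\sigma_t^0$ by $\sigma_t^1$ on the left costs at most $C\mu\sqrt w$. Since $r_t^1/\sigma_t^1$ has a bounded density, for large $k$ we get
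$$\xi^1-\xi^0\ge c\mu.\tag{B.8}$$

*Step 4: testing.* Since $m\ge4k$, there is a family $\mathcal S$ of $k$-subsets with $|S\setminus S'|\ge k/2$ for distinct members and $\log|\mathcal S|\ge ck\log(m/k)$ (Massart, 2007, Lemma 4.10). By (B.5), $\log|\mathcal S|\ge ckL$.

Even if the whole sequence $(\eta_t)$ is revealed, the Kullback–Leibler divergence of the sample law under $P_S$ from that under $P_\emptyset$ is at most
$$nk\mu^2P(|\eta_t-z_\alpha|\le2w)\le2nk\mu^2w\le6Ac_0^2\,kL.$$
For $c_0$ small and $k$ large, Fano's inequality shows that every procedure misidentifies some $S\in\mathcal S$ with probability at least $3/4$.

Let $\tilde V_S(x)=-\tilde\sigma_{n+1}(x,\theta_S(x))\xi_S(x)$, where $\theta_S$ and $\xi_S$ are computed under $P_S$. These functions are determined by the sample. Under each $P_S$, the event $\{N_0^f+N_{n+1}^f\le C\}$ has probability at least $3/4$. On it, for large $k$ and $n$, (B.7), (B.8) and A2 give a constant $c_1>0$ with
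$$\|\tilde V_S-\tilde V_{S'}\|_{\mathcal X}\ge4c_1\mu\quad(S'\ne S),\qquad\|\tilde V_S-V\|_{\mathcal X}\le C\rho^{n/2}\le c_1\mu.$$
If also $\|\check V-V\|_{\mathcal X}<c_1\mu$, the function $\tilde V_{S'}$ nearest to $\check V$ identifies $S$. Hence, for some $S$,
$$P_S\big(\|\check V-V\|_{\mathcal X}\ge c_1c_0\delta_s\big)\ge\tfrac34-\tfrac14=\tfrac12.\qquad∎$$

### B.4 Proof of Theorem 4.1

Use (B.5) with $s=1$. Let $k=\lfloor k_1/A\rfloor$ for a large constant $A$, so that $k\to\infty$. Put
$$w=10/\sqrt k,\qquad J=[z_\alpha-w,z_\alpha+w],\qquad B=\{t\le n:\eta_t\in J\},\qquad T_i=\sum_{t\in B}\zeta_{it}.$$
Let $\hat x$ put equal weights on the $k$ assets with the largest $T_i$, breaking ties by index.

Write $\pi=P(\eta_t\in J)$, which is of order $w$. Then $|B|/(n\pi)\to1$ in probability, and $L\le\log(m/k)=o(nw)$.

A sum of $N$ symmetric signs exceeds $cu\sqrt N$ with probability at least $ce^{-Cu^2}$, for $0<u\le\sqrt N$ (Montgomery-Smith, 1990). For $A$ large it follows that, with probability tending to one,
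$$P\big\{T_i\ge c\sqrt{|B|\log(m/k)}\ \big|\ B\big\}\ge2k/m.$$
Given $B$, the $T_i$ are independent. So at least $k$ of them exceed this level, with probability tending to one. By (B.5), every selected asset then has $T_i/|B|\ge\mu:=c_2\delta_1$, where $c_2\le1$ is a small constant. Note that $\mu\le k^{-1/2}$ and $\sqrt n\,\mu\to\infty$.

All equally weighted portfolios of $k$ assets share a distribution function $F_0$, with $\alpha$-quantile $\xi_0$. Thus $V(\hat x)=-\xi_0$. A second-order expansion shows that $F_0$ is within $O(1/k)$ of the standard Gaussian distribution function, so $\xi_0=z_\alpha+O(1/k)$. Let $q=\xi_0+c_\alpha\mu/2$. Eventually $|q-z_\alpha|\le w/2$. Since the density of $F_0$ is below $1/2$, we also have $F_0(q)\le\alpha+c_\alpha\mu/4$.

Condition on $B$ and on all the $T_i$. The signs of each asset on $B$ are then uniformly permuted, independently across assets. For fixed $t\in B$, the selected signs are independent with means at least $\mu$. By monotonicity and Lemma B.3, the conditional mean of $\hat F_{\hat x}(q)$ is at most
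$$F_0(q)+\Big|\frac{|B|}n-\pi\Big|-c_\alpha\mu\frac{|B|}{n\pi}\le\alpha-\frac34c_\alpha\mu+o_P(\mu).$$

Uniform permutations are negatively associated, and so are unions of independent negatively associated families (Joag-Dev and Proschan, 1983). The indicators $\mathbf 1\{r_t(\hat x)\le q\}$ are nonincreasing functions of disjoint sets of these variables, so their conditional covariances are nonpositive. The conditional variance of $\hat F_{\hat x}(q)$ is therefore at most $1/(4n)=o(\mu^2)$.

It follows that $\hat F_{\hat x}(q)<\alpha$ with probability tending to one. On this event,
$$\hat V(\hat x)<-q=V(\hat x)-c_\alpha\mu/2,$$
which proves the first statement.

For the second, note that shifting a centered Gaussian variable can only reduce the mass of a symmetric interval. Since $r_t(x)$ is symmetric, this gives $V(x)\ge-z_\alpha$ for every $x\in\mathcal X$. Any minimizer $x^*$ of $\hat V$ then satisfies
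$$V(x^*)-\hat V(x^*)\ge-z_\alpha-\hat V(\hat x)\ge c_\alpha\mu/2-O(1/k).$$
If $m>n^{2/3}$, then $1/k\asymp\delta_1^2=o(\delta_1)$. Otherwise $1/k\asymp1/m$, which is $o(\delta_1)$ when $m/n^{2/5}\to\infty$. ∎
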